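# Distributed Quantum State Certification with Limited Randomness and Shared Bell Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed certification problem of Doosti, Sweke and Wadhwa, each of $m$ nodes holds one copy of a $d$-dimensional state $\rho$ and sends $n_c$ bits and $n_q$ qubits to a central node. That node must decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\epsilon$. We determine the complexity of this problem up to constant factors, for any number $s$ of shared random bits and any network of shared Bell pairs. For $1\le n_c+n_q\le\log_2 d$ and $\epsilon$ below an absolute constant, it is
$$\Theta\!\left(\frac{d^2}{2^{n_q+n_c/2}\,\epsilon^2}+\frac{d^3}{2^{2n_q+n_c+s/2}\,\epsilon^2}\right).$$
Earlier results assumed no entanglement, treated only $s=0$ and $s=\infty$, and left a gap of $\sqrt{\log d}$ at $s=0$. Our bound shows that unlimited Bell pairs neither improve the public-coin rate nor substitute for public coins. We also obtain tight bounds for unlimited classical communication. The protocol uses Hadamard tests with Gaussian matrices. The lower bound combines a second-moment argument on the dilations of the nodes with Finner's inequality.

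## 1 Introduction

Checking that a source emits a prescribed $d$-dimensional state takes $\Theta(d/\epsilon^2)$ copies when one party holds them all [OW15, BOW19]. In a network, the copies may arrive at different sites, each with a narrow link to the party that makes the decision. Doosti, Sweke and Wadhwa [DSW26] modelled this situation using four resources: classical communication, quantum communication, shared randomness and shared Bell pairs.

Their main theorem is that, with public coins and $n_q$-qubit messages, $O(d^2/(2^{n_q}\epsilon^2))$ nodes suffice, and that this is optimal among mixedness-preserving strategies. Chen [Che26], and then the four authors jointly [CDSW26], removed the restriction on strategies and allowed $n_c$ classical bits as well. They also determined the private-coin complexity up to a factor $\sqrt{\log d}$.

These results exclude entanglement, and they take shared randomness to be either absent or unlimited. Both restrictions were raised as open directions in [DSW26]. The first is substantial, since the same paper shows that Bell pairs give an exponential saving for purity testing. We address the following question:

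> *How does the complexity of distributed certification depend on all four resources together?*

### 1.1 Framework

We use the model of [DSW26], with the choice between public and private coins refined to a seed length.

**Definition 1.1** (The $(n_c,n_q,s,E)$-model). Distributed nodes $N_1,\dots,N_m$ each receive one copy of $\rho$.

1. All nodes, including the central node $N_c$, see the same $s$ uniformly random bits. Private randomness is free.
2. The nodes are the vertices of a graph without loops, and the endpoints of each edge share $E$ Bell pairs. Edges at $N_c$ are allowed.
3. Each $N_i$ acts arbitrarily on its copy and its halves of Bell pairs, and sends $n_c$ bits and $n_q$ qubits to $N_c$. There is no other communication.

The private-coin and public-coin settings are $s=0$ and $s=\infty$.

**Definition 1.2** (Certification). A protocol $\epsilon$-certifies a known state $\sigma$ if it accepts with probability at least $3/4$ when $\rho=\sigma$, and rejects with probability at least $3/4$ when $\|\rho-\sigma\|_1\ge\epsilon$. The complexity is the least $m$ that suffices for every $d$-dimensional $\sigma$.

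### 1.2 Our results

Throughout, $d\ge2$, $\epsilon_0=10^{-5}$, and
$$m^*(K,s)=\frac{d^2}{\sqrt K\,\epsilon^2}+\frac{d^3}{2^{s/2}K\,\epsilon^2}.$$
All implied constants are absolute. The main theorem covers the range of message lengths studied in [DSW26, Che26, CDSW26].

**Theorem 1.3.** *Let $1\le n_c+n_q\le\log_2d$ and $0<\epsilon\le\epsilon_0$, and put $K=2^{n_c+2n_q}$. For every $s$, every $E$ and every graph, the complexity of $\epsilon$-certification in the $(n_c,n_q,s,E)$-model is $\Theta(m^*(K,s))$. The upper bound uses no entanglement, and only $N_c$ needs to know $\sigma$.*

Table 1 compares this with earlier work. In particular, $2\log_2d-2n_q-n_c\pm O(1)$ shared bits are necessary and sufficient for the public-coin rate. This remains true when every pair of nodes shares arbitrarily many Bell pairs.

| Setting | Previously [CDSW26] | Theorem 1.3 |
|---|---|---|
| $E=0$, $s=\infty$ | $\Theta\big(d^2/(\sqrt K\epsilon^2)\big)$ | the same |
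| $E=0$, $s=0$ | $\Omega\big(d^3/(K\epsilon^2)\big)$, $O\big(d^3\sqrt{\log d}/(K\epsilon^2)\big)$ | $\Theta\big(d^3/(K\epsilon^2)\big)$ |
| $E=0$, $0<s<\infty$ | not treated | $\Theta(m^*(K,s))$ |
| $E>0$, any $s$ | not treated | $\Theta(m^*(K,s))$ |

*Table 1: Certification with $K=2^{n_c+2n_q}$ and $n_c+n_q\le\log_2 d$.*

For longer messages, Bell pairs can help. We determine by how much when they are shared with the central node.

**Theorem 1.4.** *Let $n_c+n_q\ge1$ and $0<\epsilon\le\epsilon_0$. Suppose each distributed node shares $E\ge0$ Bell pairs with $N_c$ and none with other nodes. Then the complexity is $\Theta(m^*(K,s))$, where*
$$K=\min\{2^{n_c+2n_q},\ 2^{n_q+E}d,\ d^2\}.$$

This answers the question in [DSW26] about unbounded $n_c$. For $E=0$ and $2^{n_q}\le d$, the complexity is then $\Theta(d^{3/2}/(2^{n_q/2}\epsilon^2))$ with public coins and $\Theta(d^2/(2^{n_q}\epsilon^2))$ with private coins.

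With public coins, the lower bound also extends to multipartite entanglement.

**Theorem 1.5.** *Let $0<\epsilon\le1/3$. Suppose the nodes share public coins and any finite-dimensional state whose marginal $\tau_i$ at each $N_i$ satisfies $\operatorname{rank}(\tau_i)\|\tau_i\|_\infty\le\kappa$. Then $\epsilon$-certification requires*
$$m\ge\frac{d^2}{13\cdot2^{n_q+n_c/2}\sqrt\kappa\,\epsilon^2}.$$

Every stabilizer state, and hence every collection of GHZ states, has $\kappa=1$.

### 1.3 Technical overview

#### 1.3.1 Upper bounds

The earlier protocols conjugate $\rho$ by a random unitary and discard a subsystem. In [CDSW26] this is derandomized with a matrix Chernoff bound, which causes the logarithmic loss.

Our nodes instead run a Hadamard test that interferes the identity with a contraction $G$, and then discard a subsystem. The interference term is *linear* in $G$. After reshaping, it consists of a rectangular matrix acting on blocks of columns of $\rho$. When $G$ is Gaussian, a guarantee for all states therefore reduces to bounds on least singular values of rectangular Gaussian matrices, and these cost no logarithm. The bounds survive the deletion of most rows. A seed of any length can thus select a group of matrices, and most groups work.

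#### 1.3.2 Lower bounds

The quantum Ingster–Suslina method [OW25] requires the messages to be in a product state for each fixed $\rho$. Shared entanglement destroys this property. However, the *dilations* of the nodes still form a tensor product, so we take the second moment there. The message length enters through the rank of one projector on each dilation.

The second moment is then the expectation of a product operator in the shared state. For Bell pairs, Finner's inequality bounds it by a product of local terms. What remains is a Gaussian integral governed by a real matrix $J$ with $\|J\|_\infty\le m$ and $\operatorname{tr}J\le mK$.

### 1.4 Prior work

**Classical distributed testing.** The framework, and the idea of perturbing along the least informative directions, are due to Acharya, Canonne and Tyagi [ACT20]. The dependence on $s$ for distributions was determined in [ACHST20]; see [CN26] for Gaussian mean testing. We borrow two ideas from [ACHST20]: choosing a small family of compressions of which most work, and averaging information matrices over the seed.

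**Quantum certification.** Liu and Acharya [LA24a] gave tight public-coin and private-coin bounds for $n_q=0$. Our hard instance is a Gaussian version of theirs [LA24b]. Our estimator is that of [BOW19], which was adapted to classical-quantum messages in [Che26, CDSW26]. We add $\chi^2$-type weights, as in [ADK15].

**Entanglement.** Bell pairs give exponential savings for some simultaneous-message problems [GKRW06]. Finner's inequality [Fin92] was brought to quantum networks in [RWB+19]. Choosing a dilation orthogonal to its derivatives is a standard device in metrology [FI08, DKG12]. The quantity $\log\kappa$ in Theorem 1.5 bounds the entanglement spread [Har09].

### 1.5 Discussion

Our matrices are obtained by the probabilistic method, and we have not optimized constants. Three cases are not settled here: Bell pairs between distributed nodes when $n_c+n_q>\log_2d$, shared states with large $\kappa$, and interactive protocols.

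**Organization.** Section 2 fixes notation, and Section 3 proves the upper bounds. Section 4 develops the tools for the lower bounds, which are proved in Section 5. Appendix A proves Theorem 1.5.

## 2 Preliminaries and notation

We write $\|\cdot\|_p$ for Schatten norms and $|x|$ for the Euclidean norm. A contraction is a matrix with $\|G\|_\infty\le1$. A classical-quantum state is written $\omega=\bigoplus_z\omega_z$, with unnormalized blocks, and an instrument is a channel with such outputs. For a matrix $X$ on a register $A$, the vector $\operatorname{vec}(X)=\sum X_{jk}|j\rangle_A|k\rangle_{A'}$ satisfies
$$\operatorname{tr}_{A'}\big[\operatorname{vec}(X)\operatorname{vec}(Y)^\dagger\big]=XY^\dagger.\tag{2.1}$$

### 2.1 Moment and tail bounds

We use the following standard facts; see [DS01, Ver18].

**Lemma 2.1.**

1. *If $W$ is an $a\times b$ matrix of independent real standard Gaussians, then $\Pr[\|W\|_\infty>\sqrt a+\sqrt b+u]\le e^{-u^2/2}$ for $u\geq0$.*
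2. *The unit sphere of $\mathbb R^n$ has an $\eta$-net of size at most $(1+2/\eta)^n$. For Hermitian $H$, we have $\|H\|_\infty\le2\max_\phi|\langle\phi|H|\phi\rangle|$, where $\phi$ ranges over any $1/4$-net of the unit sphere.*
3. *Let $x\sim\mathcal N(0,\nu I_\ell)$. For $0<a<1$, we have $\Pr[|x|^2\le a\nu\ell]\le(ea)^{\ell/2}$. If $B\succeq0$ and $\nu\operatorname{tr}B\le1/4$, then*
$$\mathbb E\,e^{x^\top Bx}=\det(I-2\nu B)^{-1/2}\le e^{2\nu\operatorname{tr}B}.$$

## 3 Upper bound

**Theorem 3.1.** *Let $k,q\ge1$ be powers of two with $kq\le d$, and let $0<\epsilon\le1$. Suppose each node may send one of $2k$ labels and a $q$-dimensional system. With $s$ shared bits and no entanglement, $O(m^*(kq^2,s))$ nodes suffice for $\epsilon$-certification. Only $N_c$ uses $\sigma$.*

This gives the upper bound in Theorem 1.3. If $n_c\ge1$, take $(k,q)=(2^{n_c-1},2^{n_q})$. Otherwise take $(k,q)=(1,2^{n_q-1})$ and send the label in a qubit. In both cases $kq^2\ge K/4$.

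For Theorem 1.4, first teleport $t=\min\{E,\lfloor n_c/2\rfloor\}$ qubits. A node can then send $n_q'=n_q+t$ qubits and $n_c-2t$ bits. Discard bits, and then qubits, until the total is at most $n_0=\lfloor\log_2d\rfloor$. The upper bound of Theorem 1.3 now applies with parameter $\min\{2^{n_c+2n_q},2^{n_q'+n_0},2^{2n_0}\}$. For either value of $t$, this is at least a quarter of the $K$ in Theorem 1.4.

We now describe the protocol. By padding, assume that $d$ is a power of two, and write $\mathbb C^d=\mathbb C^k\otimes\mathbb C^q\otimes\mathbb C^h$. For $y\in[k]$, define
$$\mathcal P_y(X)=\operatorname{tr}_{\mathbb C^h}\langle y|X|y\rangle\in\mathbb C^{q\times q}.$$
To a contraction $G$ we associate an instrument with labels $z=(b,y)\in\{\pm1\}\times[k]$:
$$\Phi_G(\rho)_{b,y}=\frac14\mathcal P_y\big((I+bG)\rho(I+bG)^\dagger\big)+\operatorname{tr}\big((I-G^\dagger G)\rho\big)\frac{I_q}{4kq}.\tag{3.1}$$
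Both terms are completely positive. Summed over labels, their traces are $\frac12\operatorname{tr}((I\pm G^\dagger G)\rho)$, so $\Phi_G$ preserves trace. With $\Delta=\rho-\sigma$, put
$$\mu_z=\operatorname{tr}\Phi_G(\sigma)_z+\frac1k,\qquad \chi_G=\sum_z\frac{\|\Phi_G(\Delta)_z\|_2^2}{\mu_z}.$$

**Algorithm 1.** Fix contractions $G_1,\dots,G_L$, divided into $2^s$ groups of size $T$. Fix also a batch size $n$ and a threshold $\lambda$.

1. The shared seed selects a group.
2. For each $t$ in that group and each $G\in\{G_t,\mathrm iG_t\}$, a fresh batch of $n$ nodes applies $\Phi_G$ and sends the outputs.
3. $N_c$ estimates $\chi_G$ from each batch using Lemma 3.3, and adds the $2T$ estimates to obtain $\widehat X$.
4. $N_c$ rejects if $\widehat X\ge\lambda/2$, and accepts otherwise.

### 3.1 Upper bound proof

The analysis rests on two lemmas, which are proved in the next two subsections.

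**Lemma 3.2** (Compression). *There are absolute constants $C_0\in\mathbb N$ and $c\in(0,1]$ with the following property. Let $L_0=C_0d^2/(kq^2)$ and $L_0\le L\le3L_0$. There exist contractions $G_1,\dots,G_L$ such that, for all states $\rho,\sigma$ and all $\mathcal T\subseteq[L]$ with $|\mathcal T|\ge L/8$,*
$$\sum_{t\in\mathcal T}(\chi_{G_t}+\chi_{\mathrm iG_t})\ge cL\,\frac{kq}{d^2}\,\|\rho-\sigma\|_1^2.$$

**Lemma 3.3** (Estimation). *Given $\sigma$, $G$ and $n\ge2$ copies of $\Phi_G(\rho)$, one can measure an unbiased estimate of $\chi=\chi_G$ with variance at most*
$$\frac{16k+8kq\chi}{n^2}+\frac{4\chi(1+\sqrt{kq\chi})}{n}.$$

*Proof of Theorem 3.1.* If $2^s\ge2L_0$, discard seed bits until $L_0\le2^s<2L_0$. Set
$$T=\lceil L_0/2^s\rceil,\qquad L=2^sT,\qquad\lambda=\frac{cTkq\epsilon^2}{d^2},\qquad n=\left\lceil\frac{C\sqrt{Tk}}\lambda\right\rceil,$$
where $C$ is a large constant. Then $L_0\le L\le3L_0$, and we take the $G_t$ from Lemma 3.2. Since $T\le L_0$, we have $C\sqrt{Tk}/\lambda\ge Cd/\sqrt{C_0}\ge2$. Moreover,
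$$n\lambda\ge C\sqrt{Tk},\qquad n^2\lambda\ge\frac{C^2d^2}{cq\epsilon^2}\ge C^2kq.\tag{3.2}$$

Let $X$ be the sum of $\chi_{G_t}+\chi_{\mathrm iG_t}$ over the selected group. If $\rho=\sigma$, then $X=0$. If $\|\rho-\sigma\|_1\ge\epsilon$, fewer than one eighth of the groups have $X<\lambda$. Otherwise, their union would contain at least $L/8$ indices and have sum less than $2^s\lambda=cLkq\epsilon^2/d^2$, contrary to Lemma 3.2.

Given the seed, the batches are independent. Lemma 3.3 and (3.2) give
$$\operatorname{Var}\widehat X\le\frac{32Tk+8kqX}{n^2}+\frac{4X(1+\sqrt{kqX})}n\le\left(\frac{40}{C^2}+\frac8C\right)\max\{X,\lambda\}^2.$$
For large $C$, Chebyshev's inequality shows that $|\widehat X-X|<\frac12\max\{X,\lambda\}$ with probability at least $7/8$. The total error is therefore at most $1/4$.

The number of nodes is $2Tn=O\big(\sqrt T\,d^2/(\sqrt{kq^2}\,\epsilon^2)\big)$. Since $T=O\big(1+d^2/(2^skq^2)\big)$, this is $O(m^*(kq^2,s))$. ∎

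### 3.2 Proof of Lemma 3.2

Let $G_{t,y}=\langle y|G_t$ be the $y$-th block of $d/k$ rows of $G_t$, and let $\Delta_y=\Delta|y\rangle$ be the $y$-th block of $d/k$ columns of $\Delta$. We first construct matrices with three properties, for an absolute constant $c_1\in(0,1]$:

- **(a)** $\|G_t\|_\infty\le1$ for all $t$.
- **(b)** $\sum_tG_{t,y}^\dagger G_{t,y}\preceq(L/k)I$ for all $y$.
- **(c)** For all $y$, all $\Delta$ and all $\mathcal T\subseteq[L]$ with $|\mathcal T|\ge L/16$,
$$\sum_{t\in\mathcal T}\|\mathcal P_y(G_t\Delta)\|_2^2\ge c_1\frac{Lq}d\|\Delta_y\|_2^2.$$

Take $G_t=W_t/(A\sqrt d)$, where the $W_t$ are independent real standard Gaussian $d\times d$ matrices. We choose the constant $C_0$ first and the constant $A$ second.

**Property (c).** For $\alpha,\beta\in[q]$,
$$\mathcal P_y(W_t\Delta)_{\alpha\beta}=\sum_{j\in[h]}\sum_{l\in[d]}(W_t)_{(y,\alpha,j),l}\,\Delta_{l,(y,\beta,j)}=(\Gamma_y\,\delta_{y,\beta})_{(t,\alpha)}.\tag{3.3}$$
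Here $(\Gamma_y)_{(t,\alpha),(j,l)}=(W_t)_{(y,\alpha,j),l}$ and $(\delta_{y,\beta})_{(j,l)}=\Delta_{l,(y,\beta,j)}$. The matrix $\Gamma_y$ is standard Gaussian, with $hd$ columns and $R=Lq\ge C_0hd$ rows. It does not depend on $\beta$, and $\sum_\beta|\delta_{y,\beta}|^2=\|\Delta_y\|_2^2$.

We show by the usual net argument that $\Gamma_y$ is robust to erasures, in the sense of [FM12]. Put $\eta=(2e)^{-32}$ and fix a real unit vector $x$. The coordinates of $\Gamma_yx$ are independent, and each lies in $[-\eta,\eta]$ with probability at most $\eta$. The probability that at least $R/32$ of them do so is at most $2^R\eta^{R/32}=e^{-R}$. Outside this event, every submatrix $\Gamma'$ consisting of at least $R/16$ rows satisfies $|\Gamma'x|\ge\eta\sqrt R/6$.

Choose $C_0\ge2\ln(1+72/\eta)$, so that there is an $(\eta/36)$-net with at most $e^{R/2}$ points. Except with probability $2e^{-R/2}$, the last bound holds throughout the net and $\|\Gamma_y\|_\infty\le3\sqrt R$. In that case
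$$|\Gamma'x|\ge\frac{\eta\sqrt R}{12}|x|$$
for every such $\Gamma'$ and every real $x$. The same holds for complex $x$, because $\Gamma'$ is real. By (3.3), this gives (c) with $c_1=\eta^2/(144A^2)$. The failure probability over all $y$ is at most $2ke^{-R/2}\le2de^{-C_0d/2}<1/2$.

**Properties (a) and (b).** Since $kq\le d$, we have $L\ge k$. For fixed $y$, stacking the blocks $\langle y|W_t$ therefore gives a Gaussian matrix with $Ld/k\ge d$ rows and $d$ columns. By Lemma 2.1(1), each of the $L+k$ conditions in (a) and (b) fails with probability at most $e^{-(A-2)^2d/2}$. As $L+k\le4C_0d^2$, a large constant $A$ makes the total less than $1/2$. Hence some choice of matrices satisfies (a), (b) and (c).

**From (a)–(c) to the lemma.** Let $B=\mathcal P_y(G_t\Delta)$. By (3.1), the difference $\Phi_G(\Delta)_{+,y}-\Phi_G(\Delta)_{-,y}$ equals $(B+B^\dagger)/2$ for $G=G_t$, and $\mathrm i(B-B^\dagger)/2$ for $G=\mathrm iG_t$. Consequently,
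$$\sum_{G\in\{G_t,\mathrm iG_t\}}\ \sum_{b=\pm1}\|\Phi_G(\Delta)_{b,y}\|_2^2\ge\tfrac12\|\mathcal P_y(G_t\Delta)\|_2^2.\tag{3.4}$$

Put $p_y=\operatorname{tr}\langle y|\sigma|y\rangle$ and $p_{t,y}=\operatorname{tr}(G_{t,y}\sigma G_{t,y}^\dagger)$. For both instruments,
$$\mu_{b,y}\le\tfrac12p_y+\tfrac12p_{t,y}+\tfrac5{4k}.$$
Fix $y$. By (b), at most $L/16$ indices $t$ have $p_{t,y}>16/k$. So if $|\mathcal T|\ge L/8$, at least $L/16$ indices in $\mathcal T$ have $\mu_{b,y}\le10(p_y+1/k)$. Apply (3.4) and (c) to these indices, and then sum over $y$:
$$\sum_{t\in\mathcal T}(\chi_{G_t}+\chi_{\mathrm iG_t})\ge\frac{c_1Lq}{20d}\sum_y\frac{\|\Delta_y\|_2^2}{p_y+1/k}.$$
Finally, $\Delta_y$ has rank at most $d/k$, and $\sum_y(p_y+1/k)=2$. The triangle and Cauchy–Schwarz inequalities give
$$\|\Delta\|_1^2\le\frac dk\Big(\sum_y\|\Delta_y\|_2\Big)^2\le\frac{2d}k\sum_y\frac{\|\Delta_y\|_2^2}{p_y+1/k}.$$
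The lemma follows with $c=c_1/40$. ∎

### 3.3 Proof of Lemma 3.3

Write $\omega=\Phi_G(\rho)$, $\omega^0=\Phi_G(\sigma)$ and $\delta=\omega-\omega^0$. For block-diagonal $X$, let $\widetilde X=\bigoplus_zX_z/\mu_z$. The two-copy observable
$$S=\sum_z\mu_z^{-1}|z,z\rangle\langle z,z|\otimes\mathrm{SWAP}$$
satisfies $\operatorname{tr}_2[S(I\otimes X)]=\widetilde X$. With subscripts $i,j$ denoting copies, we measure
$$O=\binom n2^{-1}\sum_{i<j}S_{ij}-\frac2n\sum_i(\widetilde{\omega^0})_i+\operatorname{tr}(\omega^0\widetilde{\omega^0}).$$
Let $S^\circ=S-\widetilde\omega\otimes I-I\otimes\widetilde\omega+\operatorname{tr}(\omega\widetilde\omega)$. Then
$$O-\chi=\binom n2^{-1}\sum_{i<j}S^\circ_{ij}+\frac2n\sum_i\big(\widetilde\delta-\operatorname{tr}(\omega\widetilde\delta)\big)_i.$$
Each summand vanishes when any one of its registers is averaged against $\omega$. The summands thus have mean zero. They are also pairwise orthogonal for the form $\operatorname{tr}(\omega^{\otimes n}X^\dagger Y)$, since for any two of them some register occurs in only one. The same orthogonality shows that the second moment of $S^\circ$ is at most that of $S$. Hence
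$$\operatorname{Var}O\le\frac4{n^2}\sum_z\frac{(\operatorname{tr}\omega_z)^2}{\mu_z^2}+\frac4n\sum_z\frac{\operatorname{tr}(\omega_z\delta_z^2)}{\mu_z^2}.$$
With $\chi_z=\|\delta_z\|_2^2/\mu_z$, the definition of $\mu_z$ gives
$$\frac{\operatorname{tr}\omega_z}{\mu_z}\le1+\frac{\sqrt q\,\|\delta_z\|_2}{\mu_z}\le1+\sqrt{kq\chi_z}.$$
There are $2k$ labels, so the first sum is at most $4k+2kq\chi$. Since $\operatorname{tr}(\omega_z\delta_z^2)\le\operatorname{tr}(\omega_z)\|\delta_z\|_2^2$, the second is at most $\chi(1+\sqrt{kq\chi})$. ∎

## 4 Lower bound framework

Put $d_c=2^{n_c}$ and $d_q=2^{n_q}$. Fix the seed, and absorb private randomness into the operations of the nodes. Let $|\psi\rangle$ be the shared state, of which $N_i$ holds a register $F_i$ of dimension $D_i$.

Node $N_i$ is described by an isometry $V_i:A_iF_i\to Y_iQ_iZ_i$. Here $A_i$ holds the copy of $\rho$. The $d_c$-dimensional register $Y_i$ is measured and sent, the $d_q$-dimensional register $Q_i$ is sent, and $Z_i$ is discarded. The central node accepts according to an operator $0\preceq M\preceq I$ on the messages and its own share of $\psi$. This operator is block-diagonal in every $Y_i$. The acceptance probability $f(\rho)$ is a polynomial in the entries of $\rho$.

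The first lemma holds for any shared state $\psi$.

**Lemma 4.1** (Dilation). *Let $\rho_0$ be a full-rank state. Let $X_1,X_2,\dots$ be finitely many traceless Hermitian matrices such that $\|\sum_ac_aX_a\rho_0^{-1/2}\|_2^2\le b|c|^2$ for all complex vectors $c$. There are isometries $u_i$ and operators $w_{i,a}$ from $F_i$ to $Y_iQ_iZ_iA_i'$ with the following properties, where $w_i(x)=\sum_ax_aw_{i,a}$ and $|\Psi_x\rangle=\bigotimes_i(u_i+w_i(x))|\psi\rangle$.*

1. *$f(\rho_0+\sum_ax_aX_a)=\langle\Psi_0|M|\Psi_x\rangle$ for all real $x$.*
2. *$u_i^\dagger w_{i,a}=0$.*
3. *$\sum_aw_{i,a}w_{i,a}^\dagger\preceq bI$.*
4. *$\sum_a\|w_{i,a}\|_2^2\le bD_i\min\{d_cd_q^2,\ d_qdD_i,\ d^2\}$.*

*Proof.* Drop the index $i$, and let $\overline V=V\otimes I_{A'}$. For $\phi\in F$, define
$$u\phi=\overline V\big(\operatorname{vec}(\rho_0^{1/2})\otimes\phi\big),\qquad v_a\phi=\overline V\big(\operatorname{vec}(X_a\rho_0^{-1/2})\otimes\phi\big).$$
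By (2.1), statement 1 holds with $v_a$ in place of $w_a$. Also $u^\dagger v_a=\operatorname{tr}(X_a)I=0$, and the hypothesis gives $\sum_av_av_a^\dagger\preceq b\overline V\,\overline V^\dagger$.

For a label $y$, let $\Pi_y$ project onto the subspace of $ZA'$ spanned by the vectors $\langle y|_Y\langle\alpha|_Q\,u\,|j\rangle_F$, for $\alpha\in[d_q]$ and $j\in[D]$. Its rank is at most $d_qD$. Set
$$\Pi=\sum_y|y\rangle\langle y|\otimes I_Q\otimes\Pi_y,\qquad w_a=\Pi v_a.$$
Then $\Pi u=u$, and $\Pi$ commutes with $M$. Replacing $v_a$ by $w_a$ therefore preserves statements 1 and 2. Statement 3 follows from $\sum_aw_aw_a^\dagger\preceq b\,\Pi\overline V\,\overline V^\dagger\Pi$.

For statement 4, it remains to bound $\operatorname{tr}(\Pi\overline V\,\overline V^\dagger)$. This trace is at most $\operatorname{rank}\Pi\le d_cd_q^2D$, and at most $\operatorname{rank}\overline V=d^2D$. With $V_y=\langle y|V$, it also equals
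$$\sum_y\operatorname{tr}\big[\Pi_y\big(\operatorname{tr}_Q(V_yV_y^\dagger)\otimes I_{A'}\big)\big]\le d_qD\sum_y\operatorname{tr}(V_yV_y^\dagger)=d_qdD^2.\qquad∎$$

The next lemma is a form of Finner's inequality [Fin92, RWB+19]. It is the only place where we use that $\psi$ consists of Bell pairs.

**Lemma 4.2.** *If $\psi$ consists of Bell pairs, each shared by two distinct nodes, then for all operators $O_i$ on $F_i$,*
$$\Big|\langle\psi|\bigotimes_iO_i|\psi\rangle\Big|\le\prod_i\frac{\|O_i\|_2}{\sqrt{D_i}}.$$

*Proof.* Assign the identity operator to $N_c$, and expand in the computational basis. Each Bell pair contributes a factor $1/2$, which we split evenly between its endpoints. It also contributes one summed index, consisting of its bra bit and its ket bit.

The expectation is thus a full contraction of the tensors $O_i/\sqrt{D_i}$ and a unit-norm tensor at $N_c$. Each index occurs in exactly two distinct tensors. By Cauchy–Schwarz, contracting two tensors along all their common indices gives a tensor whose Euclidean norm is at most the product of their norms. Each remaining index still occurs in two distinct tensors, so we can repeat until a scalar is left. ∎

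Finally, we describe the hard instance. Let $P_1,\dots,P_{d^2-1}$ be traceless Hermitian matrices with $\operatorname{tr}(P_aP_{a'})=d\,\delta_{aa'}$. Put
$$H_x=\sum_ax_aP_a,\qquad\rho_x=\frac{I+H_x}d,\qquad\ell=\lfloor d^2/2\rfloor,\qquad\nu=(10^4\epsilon/d)^2.$$
Call $x$ *good* if $\|H_x\|_\infty\le1$ and $\|\rho_x-I/d\|_1\ge\epsilon$. For good $x$, the matrix $\rho_x$ is a state, and $|x|^2=\operatorname{tr}(H_x^2)/d\le1$.

**Lemma 4.3.** *Let $\epsilon\le\epsilon_0$, and let $\mathcal V\subseteq\mathbb R^{d^2-1}$ be any $\ell$-dimensional subspace. Then $x\sim\mathcal N(0,\nu I_{\mathcal V})$ is good with probability at least $0.99$.*

*Proof.* For a unit vector $\phi$, we have $\sum_a\langle\phi|P_a|\phi\rangle^2=d-1$. So $\langle\phi|H_x|\phi\rangle$ is a centered Gaussian of variance at most $\nu d$. By Lemma 2.1(2), $\|H_x\|_\infty\le8\sqrt\nu\,d\le1$, except with probability $2\cdot81^de^{-8d}<0.002$.

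Since $\ell\ge\max\{2,d^2/3\}$, Lemma 2.1(3) gives $|x|^2\ge\nu d^2/1200$, except with probability $e/400<0.007$. When both bounds hold,
$$\|\rho_x-I/d\|_1\ge\frac{\operatorname{tr}H_x^2}{d\|H_x\|_\infty}=\frac{|x|^2}{\|H_x\|_\infty}\ge\frac{\sqrt\nu\,d}{9600}\ge\epsilon.\qquad∎$$

Let $\mathcal D_{\mathcal V}$ denote this Gaussian conditioned on being good.

## 5 Lower bounds

The following theorem contains the lower bounds in Theorems 1.3 and 1.4, because $m^*(K,s)$ is decreasing in $K$.

**Theorem 5.1.** *Let $0<\epsilon\le\epsilon_0$. Consider any network of Bell pairs with $D_i\le D$ for all distributed nodes, and put $K=\min\{d_cd_q^2,d_qdD,d^2\}$. With $s$ shared bits, $\epsilon$-certifying $I/d$ requires $m=\Omega(m^*(K,s))$.*

For a matrix $J$, write $J_{\mathcal V}$ for its compression to $\mathcal V$. The key step is the next lemma.

**Lemma 5.2.** *For each value of the seed there is a real symmetric matrix $J$, with $0\preceq J\preceq mI$ and $\operatorname{tr}J\le mK$, that has the following property. For every $\ell$-dimensional $\mathcal V$ with $\nu\|J_{\mathcal V}\|_2\le0.01$,*
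$$\big|\mathbb E_{x\sim\mathcal D_{\mathcal V}}f(\rho_x)-f(I/d)\big|\le1/5.$$

*Proof of Theorem 5.1.* Let $J^r$ be the matrix for seed $r$, and fix a subspace $\mathcal V$ that does not depend on $r$. A successful protocol has an acceptance gap of at least $1/2$ between $I/d$ and $\mathcal D_{\mathcal V}$, on average over $r$. By Lemma 5.2, $\nu\|J^r_{\mathcal V}\|_2>0.01$ with probability at least $3/10$. Thus
$$\mathbb E_r\|J^r_{\mathcal V}\|_2^2=\Omega(\nu^{-2})=\Omega(d^4/\epsilon^4).\tag{5.1}$$

First, $\|J^r_{\mathcal V}\|_2^2\le\|J^r\|_\infty\operatorname{tr}J^r\le m^2K$. With (5.1), this gives $m=\Omega(d^2/(\sqrt K\epsilon^2))$ for every $s$, including $s=\infty$.

Next, suppose $s$ is finite, and put $\overline J=\mathbb E_rJ^r$. Let $\mathcal V$ be spanned by eigenvectors for the $\ell$ smallest eigenvalues of $\overline J$. These eigenvalues are at most $\operatorname{tr}\overline J/(d^2-\ell)\le2mK/d^2$, so $\|\overline J_{\mathcal V}\|_2^2\le2m^2K^2/d^2$. Positive semidefinite matrices have nonnegative inner products, and therefore
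$$\mathbb E_r\|J^r_{\mathcal V}\|_2^2\le2^{-s}\Big\|\sum_rJ^r_{\mathcal V}\Big\|_2^2=2^s\|\overline J_{\mathcal V}\|_2^2\le\frac{2^{s+1}m^2K^2}{d^2}.$$
Now (5.1) gives $m=\Omega(d^3/(2^{s/2}K\epsilon^2))$. ∎

### 5.1 Proof of Lemma 5.2

Apply Lemma 4.1 with $\rho_0=I/d$ and $X_a=P_a/d$, so that $b=1$. Define $Z_i(x,x')=w_i(x)^\dagger w_i(x')$, and
$$x^\top Jx'=\sum_i\frac{\operatorname{Re}\operatorname{tr}Z_i(x,x')}{D_i},\qquad R_x(x')=\sum_i\frac{\|Z_i(x,x')\|_2^2}{D_i}.$$
The matrix $J$ is a real Gram matrix. Lemma 4.1(3) gives $\|w_i(x)\|_\infty\le|x|$, and hence $J\preceq mI$. Lemma 4.1(4) gives $\operatorname{tr}J\le mK$.

For fixed $x$, the function $R_x$ is a positive semidefinite quadratic form. By Lemma 4.1(3), its trace is
$$\sum_i\frac1{D_i}\operatorname{tr}\Big[w_i(x)^\dagger\Big(\sum_aw_{i,a}w_{i,a}^\dagger\Big)w_i(x)\Big]\le x^\top Jx.\tag{5.2}$$

Lemma 4.1(2) implies $\langle\Psi_0|\Psi_x\rangle=1$. Together with Lemma 4.1(1), this gives
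$$\big|\mathbb Ef(\rho_x)-f(I/d)\big|^2\le\big|\mathbb E\Psi_x-\Psi_0\big|^2=\mathbb E_{x,x'}\langle\Psi_x|\Psi_{x'}\rangle-1,\tag{5.3}$$
where $x,x'\sim\mathcal D_{\mathcal V}$ are independent. Lemma 4.1(2) also implies $\langle\Psi_x|\Psi_{x'}\rangle=\langle\psi|\bigotimes_i(I+Z_i(x,x'))|\psi\rangle$. By Lemma 4.2,
$$|\langle\Psi_x|\Psi_{x'}\rangle|\le\prod_i\left(1+\frac{2\operatorname{Re}\operatorname{tr}Z_i+\|Z_i\|_2^2}{D_i}\right)^{1/2}\le\exp\!\Big(x^\top Jx'+\tfrac12R_x(x')\Big).$$
The right side is positive. We may therefore remove the conditioning on either variable at the cost of a factor $1/0.99$.

Let $\gamma=\nu\|J_{\mathcal V}\|_2\le0.01$, and fix a good $x\in\mathcal V$. Since $|x|\le1$, (5.2) gives $\nu\operatorname{tr}R_x\le\gamma$. For unconditioned $x'$, Cauchy–Schwarz and Lemma 2.1(3) yield
$$\mathbb E_{x'}e^{x^\top Jx'+R_x(x')/2}\le\big(\mathbb E_{x'}e^{2x^\top Jx'}\big)^{1/2}\big(\mathbb E_{x'}e^{R_x(x')}\big)^{1/2}\le e^{\nu|J_{\mathcal V}x|^2+\gamma}.$$
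Now remove the conditioning on $x$. Lemma 2.1(3) with $B=\nu J_{\mathcal V}^2$ gives $\mathbb E_xe^{\nu|J_{\mathcal V}x|^2}\le e^{2\gamma^2}$. So (5.3) is at most
$$0.99^{-2}e^{\gamma+2\gamma^2}-1<1/25.\qquad∎$$

## A Public-coin lower bound for other shared states

*Proof of Theorem 1.5.* Fix the public coins, and give $N_c$ a purification of the shared state. Restrict each $F_i$ to the support of $\tau_i$, so that $\|\tau_i\|_\infty\le\kappa/D_i$. Put $K=d_cd_q^2$.

We use the ensemble of [OW15]. Let $\Lambda$ be diagonal, with $\lfloor d/2\rfloor$ entries $+1$, equally many entries $-1$, and one zero if $d$ is odd. For a Haar-random unitary $U$, put
$$H=U\Lambda U^\dagger,\qquad\rho_t=(I+tH)/d,\qquad g(t)=\mathbb Ef(\rho_t),\qquad0\le t\le\tfrac12.$$
Let $B_1,\dots,B_{d^2}$ be a Hilbert–Schmidt orthonormal basis of the Hermitian matrices. Set $X_a=\mathrm i[B_a,H]/d$, and write $\partial_X$ for the derivative in direction $X$.

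The law of $H$ is invariant under conjugation by $e^{\mathrm i\theta B_a}$. Differentiating twice at $\theta=0$ gives
$$t^2\,\mathbb E\,\partial_{X_a}^2f(\rho_t)=\frac td\,\mathbb E\,\partial_{[B_a,[B_a,H]]}f(\rho_t).$$
Since $\sum_aB_a^2=dI$ and $\sum_aB_aHB_a=\operatorname{tr}(H)I=0$, the double commutators sum to $2dH$. Hence, for $t>0$,
$$g'(t)=\frac t{2d}\,\mathbb E\sum_a\partial_{X_a}^2f(\rho_t).\tag{A.1}$$

Fix $H$ and $t$. We have $\rho_t\succeq I/(2d)$, and $\|[B,H]\|_2\le2\|B\|_2$ for every matrix $B$. So Lemma 4.1 applies at $\rho_t$ with $b=8/d$. It gives
$$\sum_a\partial_{X_a}^2f(\rho_t)=2\sum_{i<j}\langle\Psi_0|M|\xi_{ij}\rangle,\qquad|\xi_{ij}\rangle=\sum_a\Big(w_{i,a}\otimes w_{j,a}\otimes\bigotimes_{l\ne i,j}u_l\Big)|\psi\rangle.$$
The vectors $\xi_{ij}$ are pairwise orthogonal by Lemma 4.1(2). By parts (3) and (4) of that lemma,
$$|\xi_{ij}|^2\le b\sum_a\operatorname{tr}(\tau_jw_{j,a}^\dagger w_{j,a})\le b^2\kappa K.$$
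The sum in (A.1) therefore has absolute value at most $\sqrt2\,mb\sqrt{\kappa K}$. Integrating,
$$|g(t)-g(0)|\le2\sqrt2\,t^2m\sqrt{\kappa K}/d^2.$$
This bound survives averaging over the coins. At $t=3\epsilon/2$, every $\rho_t$ is $\epsilon$-far from $I/d$, because $\|\Lambda\|_1\ge2d/3$. A successful protocol has an acceptance gap of at least $1/2$, so $m\ge d^2/(9\sqrt{2\kappa K}\,\epsilon^2)$. Since $9\sqrt2<13$, the theorem follows. ∎
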